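# Global Convergence of Relative Value Iteration for Risk-Sensitive Control of Diffusions with Inf-Compact Cost at Almost Every Risk Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hmedi, Arapostathis and Pang [13] studied the multiplicative relative value iteration (RVI) for nondegenerate diffusions in $\mathbb R^d$ with controlled drift and compact action space. Their global convergence theorem requires an inf-compact cost, sublinear drift and related growth conditions, and an inequality tying the cost to the unknown solution of the risk-sensitive HJB equation, the ground state.

We show that, for almost every risk parameter at which the optimal value is finite, inf-compactness and the usual well-posedness conditions suffice. The RVI then converges from every continuous initial condition that is bounded away from zero and dominated by a multiple of the ground state. Under growth conditions weaker than those of [13], the lower bound can be replaced by nonnegativity and nontriviality. These results follow from a criterion for a fixed near-monotone cost: the sensitivity of the optimal value to a change of the cost near infinity should be less than $1/2$. The hypotheses of [13] make this sensitivity zero, and the conclusion can fail when it equals $1/2$.

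*Key words and phrases.* Risk-sensitive control, controlled diffusion, relative value iteration, near-monotone cost, Harnack inequality.

## 1. Introduction

In infinite-horizon risk-sensitive control, one minimizes the exponential growth rate of $\mathbb E[\exp(\gamma\int_0^Tc(X_t,U_t)\,dt)]$, where $c$ is a running cost and $\gamma>0$ is the risk parameter. The optimal value is an eigenvalue of a nonlinear elliptic operator, and an optimal control can be read off from the corresponding positive eigenfunction $\Psi_*$. See [11] for a survey.

Value iteration (VI) and relative value iteration (RVI) are the analogues of the power method for this problem. The VI is normalized by the unknown eigenvalue, so only the RVI can be implemented. The RVI goes back to White [18]. It was analyzed for ergodic control of diffusions with near-monotone cost in [6], and risk-sensitive value iteration for Markov chains was treated in [12].

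For risk-sensitive control of diffusions, Arapostathis and Borkar [4] proved convergence from initial conditions lying between two positive multiples of $\Psi_*$, provided the ground state diffusion is positive recurrent. They also proved global convergence under blanket stability. Under uniform stability, Anugu and Pang [1] recently obtained an exponential rate for a modified algorithm.

Without blanket stability, the closest result is that of Hmedi, Arapostathis and Pang [13]. Taking $\gamma=1$ and $\psi=\log\Psi_*$, they assume that
$$\min_{u}c(x,u)-\tfrac12|\sigma^{\mathsf T}(x)\nabla\psi(x)|^2\ \ge\ \theta_1\psi(x)-\theta_2\qquad\forall x\in\mathbb R^d \tag{1.1}$$
for some $\theta_1,\theta_2>0$. They show that the VI converges to a positive multiple of $\Psi_*$, and deduce the convergence of the RVI. Condition (1.1) involves the very function that the algorithm is meant to compute, and it is restrictive (see Remark 4.1).

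We replace (1.1) by a condition on the optimal value. Definition 4.1 introduces a number $\varrho(c)\in[0,1]$, which measures how the optimal value reacts when the cost is changed near infinity. For nondegenerate diffusions satisfying the well-posedness conditions of Assumption 2.1, we prove the following.

- If $c$ is near-monotone and $\varrho(c)<1/2$, the RVI converges from every continuous $\Phi_0$ with $\inf\Phi_0>0$ and $\Phi_0\le C\Psi_*$. Under the additional conditions of Assumption 2.3, it is enough that $0\le\Phi_0\le C\Psi_*$ and $\Phi_0\not\equiv0$ (Theorems 4.1 and 5.1).
- If $c$ is inf-compact, then $\varrho(\gamma c)=0$ for almost every $\gamma$ with finite optimal value. For almost every such $\gamma$, the error on compact sets is also $O(1/t)$ when $\Phi_0$ lies between two positive multiples of $\Psi_*$ (Theorem 5.2).
- The hypotheses of [13] imply $\varrho(c)=0$, so the convergence theorems of that paper are special cases (Proposition 4.1).
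- The threshold $1/2$ is sharp, and the exceptional set of risk parameters can be nonempty (Example 6.1).
- The RVI can converge while the VI tends to zero (Example 6.2). Hence our criterion cannot be proved through a positive limit of the VI, which is the route taken in [4, 13].

The proof traps the iterates between two barriers, built from a slightly larger and a slightly smaller cost. By the Harnack inequality, the iterate detaches from one of the barriers on a compact set. The slack in the cost then carries this gain to the whole space.

Several ingredients have precedents. The gap between the barriers is a variant of the projective metric used by Birkhoff [10]. Pairs of Lyapunov functions are used for linear semigroups in [7], and barriers from approximate ergodic problems are used for viscous Hamilton–Jacobi equations in [8]. Relating perturbations of the cost to the ergodicity of the ground state diffusion is the theme of [2, 3]. Obtaining a priori estimates from the almost everywhere differentiability of a monotone value is Struwe's monotonicity trick [17].

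### 1.1. Organization of the paper

Section 2 sets up the problem. Section 3 proves comparison principles and constructs the barriers. Section 4 contains the main estimate and treats the VI, and Section 5 treats the RVI. Section 6 gives two examples, and Section 7 lists open questions.

### 1.2. Notation

The open ball of radius $r$ about the origin is $\mathcal B_r$. We write $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|g\|_f=\sup|g|/f$ for $f>0$. Solutions, subsolutions and supersolutions belong to $\mathscr W^{2,p}_{\rm loc}$, or to $\mathscr W^{1,2,p}_{\rm loc}$ in the parabolic case, for every $p<\infty$. Equations and differential inequalities hold almost everywhere.

We let $\mathcal F$ be the class of continuous functions $\phi\colon\mathbb R^d\to[0,\infty)$ that are constant outside some ball and have this Sobolev regularity on $\{\phi>0\}$.

## 2. Model and Assumptions

The state evolves according to
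$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,$$
where $W$ is a standard Wiener process in $\mathbb R^d$ and $U$ takes values in a compact metric space $\mathbb U$. As in [5], $\mathfrak U$ and $\mathfrak U_{\sf sm}$ denote the admissible and the stationary Markov controls. For a running cost $c$, set
$$\Lambda_*^x(c)=\inf_{U\in\mathfrak U}\limsup_{T\to\infty}\frac1T\log\mathbb E^x_U\Big[e^{\int_0^Tc(X_t,U_t)\,dt}\Big],\qquad \Lambda_*=\Lambda_*(c)=\inf_x\Lambda_*^x(c).$$
The risk parameter is absorbed in $c$ until Theorem 5.2. We write $a=\sigma\sigma^{\mathsf T}$, $\underline c(x)=\min_uc(x,u)$, and $c_\infty=\liminf_{|x|\to\infty}\underline c(x)$.

The following assumption is in force throughout.

**Assumption 2.1.**

(i) The functions $b$ and $c$ are continuous, and $\inf c>0$. The functions $b$ and $\sigma$ are locally Lipschitz in $x$, uniformly in $u$.

(ii) For some $\kappa_0$, we have $(b(x,u)\cdot x)^++\operatorname{Tr}a(x)\le\kappa_0\langle x\rangle^2$.

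(iii) The matrix $a(x)$ is positive definite for every $x$.

**Assumption 2.2** (near-monotonicity). $\Lambda_*<c_\infty$.

The cost is *inf-compact* if $c_\infty=\infty$. In that case Assumption 2.2 only says that $\Lambda_*$ is finite.

The next assumption is optional. It is used to enlarge the class of initial conditions and to compare our results with [13].

**Assumption 2.3.** The cost is inf-compact, $a$ is bounded and uniformly positive definite, and for some $\theta\in[0,1]$ and $\kappa_0$,
$$|b(x,u)|\le\kappa_0\langle x\rangle^{\theta},\qquad c(x,u)\le\kappa_0\langle x\rangle^{2\theta},\qquad b(x,u)\cdot x\le\kappa_0\langle x\rangle^{1-\theta}.$$

The standing hypotheses of [13] imply all three assumptions, with $\theta<1$.

Define
$$\mathcal L^uf=\tfrac12\operatorname{Tr}(a\nabla^2f)+b(\cdot,u)\cdot\nabla f,\qquad\mathcal Gf=\min_{u\in\mathbb U}\big[\mathcal L^uf+c(\cdot,u)f\big].$$
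For $v\in\mathfrak U_{\sf sm}$, we obtain $\mathcal L_v$ and $c_v$ by substituting $v(x)$ for $u$. A *selector for $f$* is a measurable $v$ attaining the minimum in $\mathcal Gf$. The risk-sensitive HJB equation is
$$\mathcal G\Psi=\Lambda_*\Psi. \tag{2.1}$$

Suppose that $\mathcal G\Psi=\lambda\Psi$ with $\Psi>0$, and let $v$ be a selector for $\Psi$. The *ground state diffusion* $X^*$ is the process with generator $\widetilde{\mathcal L}_v=\mathcal L_v+(a\nabla\log\Psi)\cdot\nabla$. The product rule gives
$$\Psi\,\widetilde{\mathcal L}_vw=(\mathcal L_v+c_v-\lambda)(w\Psi)\ \ge\ (\mathcal G-\lambda)(w\Psi). \tag{2.2}$$

## 3. Sub- and supersolutions of the risk-sensitive HJB equation

In this section the cost need only be continuous and bounded below. The results therefore also apply to bounded continuous perturbations of $c$, such as $c-\Lambda_*$.

On each ball there is a constant $L\ge1$ such that, with $y=f_1-f_2$,
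$$\big|\mathcal Gf_1-\mathcal Gf_2-\tfrac12\operatorname{Tr}(a\nabla^2y)\big|\le L(|\nabla y|+|y|).$$
Linear theory thus applies to differences of solutions. We use the interior Sobolev estimates and the following standard facts.

**(F1) Maximum principle** [14]. Let $\mathcal O$ be bounded and open, and let $y$ be continuous on $[t_0,t_1]\times\bar{\mathcal O}$. If $\partial_ty\le\frac12\operatorname{Tr}(a\nabla^2y)+L(|\nabla y|+|y|)$ in the interior and $y\le0$ on the parabolic boundary, then $y\le0$.

**(F2) Harnack inequality** [15]. Let $r\ge1$, $T>1$ and $\eta\ge0$. Suppose that $y\ge0$ satisfies
$$\big|\partial_ty-\tfrac12\operatorname{Tr}(a\nabla^2y)\big|\le L(|\nabla y|+y)+\eta\quad\text{in }(0,T+1)\times\mathcal B_{r+1}.$$
Then
$$y(\tfrac12,0)\le C_H\Big(\min_{[1,T]\times\bar{\mathcal B}_r}y+\eta\Big).$$
If $y$ does not depend on $t$, then $\max_{\bar{\mathcal B}_r}y\le C_H(\min_{\bar{\mathcal B}_r}y+\eta)$. The constant depends only on $d,r,T,L$ and the ellipticity bounds of $a$ on $\mathcal B_{r+1}$. The case $\eta>0$ follows by applying the case $\eta=0$ to $y+\eta$.

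**(F3) Dirichlet eigenpairs** [16]. For each $n$ there are $\lambda_n\in\mathbb R$ and $\phi_n\in C(\bar{\mathcal B}_n)$ such that $\phi_n>0$ and $\mathcal G\phi_n=\lambda_n\phi_n$ in $\mathcal B_n$, and $\phi_n=0$ on $\partial\mathcal B_n$.

We also recall the canonical solution of the Cauchy problem. Let $\Phi_0\ge0$ be continuous, and let $\zeta_n\uparrow1$ be continuous cutoffs with compact support in $\mathcal B_n$. Let $J_n$ solve $\partial_tJ_n=\mathcal GJ_n$ in $\mathcal B_n$, with initial value $\zeta_n\Phi_0$ and zero lateral values. The *canonical solution* $J$ is the increasing limit of the $J_n$.

Suppose that $\Phi_0\le V$ for some positive $V$ with $\mathcal GV\le\lambda V$. Then $J\le e^{\lambda t}V$ by (F1). Hence $J$ solves $\partial_tJ=\mathcal GJ$, is continuous up to $t=0$, and is positive for $t>0$ unless $\Phi_0\equiv0$. Moreover,
$$J(t,x)=\inf_{U\in\mathfrak U}\mathbb E_U^x\Big[e^{\int_0^tc(X_s,U_s)\,ds}\,\Phi_0(X_t)\Big]. \tag{3.1}$$
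Here "$\le$" follows from the Itô–Krylov formula applied to $J_n$. The reverse inequality follows by applying the formula to $J$ under a minimizing control and using Fatou's lemma. This is the solution considered in [4, 13].

**Lemma 3.1.** *Let $K\subset\mathbb R^d$ be closed, possibly empty, and let $Y,Z\ge0$ be continuous on $[t_0,t_1]\times\mathbb R^d$. In $(t_0,t_1)\times K^c$, suppose that $\partial_tY\ge\mathcal GY$, and that $\partial_tZ\le\mathcal GZ$ where $Z>0$. Suppose also that $Z\le Y$ at time $t_0$ and on $[t_0,t_1]\times K$. Then $Z\le Y$ everywhere in each of the following cases:*

(a) *$Z$ is a canonical solution;*

(b) *$Z=e^{\mu t}\phi$ with $\phi\in\mathcal F$ and $\mu\in\mathbb R$;*

(c) *Assumption 2.3 holds and $0<Z\le e^{C\langle x\rangle^2}$ for some $C>0$.*

*Proof.* (a) Apply (F1) to $J_n-Y$ on $\mathcal B_n\setminus K$, and let $n\to\infty$.

(b) Choose $n$ larger than $\mu$ and than the supremum of $c$ on a ball outside which $\phi$ is constant. Outside that ball, the inequality for $Z$ just says that $\underline c\ge\mu$. Hence both differential inequalities remain true for the cost $c\wedge n$.

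For large $A$, the function $\Theta=e^{At}\langle x\rangle^2$ satisfies $\partial_t\Theta\ge\mathcal L^u\Theta+n\Theta$ for all $u$. Thus, for $\delta>0$, the function $Y+\delta\Theta$ is a supersolution for the cost $c\wedge n$, and it exceeds $Z$ for large $|x|$. Apply (F1) on $(\{\phi>0\}\cap\mathcal B_r)\setminus K$, let $r\to\infty$, and then let $\delta\to0$.

(c) Let $\Theta=\exp\big((C+1+A(t-t_0))\langle x\rangle^2\big)$ on $[t_0,t_0+1/A]$. There, $\mathcal L^u\Theta+c\Theta\le C'\langle x\rangle^2\Theta$ with $C'$ independent of $A$. Take $A=C'$ and compare $Z$ with $Y+\delta\Theta$ as in (b). Then repeat on successive intervals of length $1/A$. $\square$

**Lemma 3.2.**

(i) *If $\mathcal GV\le\lambda V$ and $\inf V>0$, then $\Lambda^x_*\le\lambda$ for all $x$.*

(ii) *If $\phi\in\mathcal F$ and $\mathcal G\phi\ge\lambda\phi$ on $\{\phi>0\}$, then $\Lambda_*^x\ge\lambda$ whenever $\phi(x)>0$.*

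(iii) *Under Assumption 2.3, every positive solution of $\mathcal GV=\lambda V$ in $\mathbb R^d$ satisfies $|\log V|\le C\langle x\rangle^{1+\theta}$ and $\inf V>0$.*

*Proof.* (i) Let $v$ be a selector for $V$. The Itô–Krylov formula and Fatou's lemma give $(\inf V)\,\mathbb E^x_v[e^{\int_0^tc_v(X_s)ds}]\le e^{\lambda t}V(x)$.

(ii) Take $n$ as in the proof of Lemma 3.1(b). Under any control, consider $e^{\int_0^t(c\wedge n-\lambda)ds}\phi(X_t)$, stopped when $X$ leaves $\{\phi>0\}$. This is a local submartingale that is bounded on bounded time intervals. Hence $\phi(x)\le e^{-\lambda t}(\sup\phi)\,\mathbb E_U^x[e^{\int_0^tc\,ds}]$.

(iii) Let $v$ be a selector for $V$. If the ball of radius $\langle x\rangle^{-\theta}$ about $x$ is rescaled to unit size, the equation $\mathcal L_vV+(c_v-\lambda)V=0$ has coefficients bounded independently of $x$. Applying the Harnack inequality along a chain of $O(\langle x\rangle^{1+\theta})$ such balls gives the first claim.

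Assumption 2.3 implies that $\mathcal L_v\langle x\rangle^{1+\theta}$ is bounded above, and we have $\mathcal L_v\log V\le\lambda-c_v$. So $H=\log V+2C\langle x\rangle^{1+\theta}$ tends to infinity, and both $\mathcal L_vH\le0$ and $\mathcal L_vV\le0$ outside some ball $\mathcal B_r$. The minimum principle gives $V+\delta H\ge\min_{\partial\mathcal B_r}(V+\delta H)$ outside $\mathcal B_r$. Let $\delta\downarrow0$. $\square$

The next lemma supplies the barriers.

**Lemma 3.3.** *Let Assumption 2.2 hold.*

(i) *For each $\lambda\in(\Lambda_*,c_\infty)$, the equation $\mathcal GV=\lambda V$ has a solution with $\inf V>0$. In particular, $\Lambda_*^x=\Lambda_*$ for all $x$.*

(ii) *For each $\lambda<\Lambda_*$ and $r>0$, there are $\lambda'\in[\lambda,\Lambda_*]$ and $\phi\in\mathcal F$ such that*
$$\mathcal G\phi\ge\lambda'\phi\ \text{ on }\{\phi>0\},\qquad\phi>0\ \text{ and }\ \mathcal G\phi=\lambda'\phi\ \text{ on }\mathcal B_r.$$
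*One can choose $\phi$ with $\inf\phi>0$. Under Assumption 2.3, one can instead choose $\phi$ with compact support.*

*Proof.* Fix $\lambda<c_\infty$, and take $r$ so large that $\underline c>\max\{\lambda,\Lambda_*\}$ outside $\mathcal B_r$. If $\lambda>\Lambda_*$, require also that $\Lambda_*^x<\lambda$ for some $x\in\mathcal B_r$. We distinguish three cases.

*Case A: $\lambda_n\ge\lambda$ for some $n>r$.* Then $\phi_n$, extended by zero, belongs to $\mathcal F$.

Suppose that Case A does not occur, and let $v$ be a selector for $\phi_n$. The principal Dirichlet eigenvalue of $\mathcal L_v+c_v$ on $\mathcal B_n$ is $\lambda_n<\lambda$. So the linear equation $(\mathcal L_v+c_v)f=\lambda f$ with boundary value $1$ has a positive solution [9], and this solution satisfies $\mathcal Gf\le\lambda f$. Monotone iteration between $0$ and $f$ yields $f_n>0$ with
$$\mathcal Gf_n=\lambda f_n\ \text{ in }\mathcal B_n,\qquad f_n=1\ \text{ on }\partial\mathcal B_n.$$
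Put $m_n=\min_{\bar{\mathcal B}_r}f_n$. By (F2) and the interior estimates, a subsequence of $f_n/m_n$ converges to a positive solution of $\mathcal GV=\lambda V$ in $\mathbb R^d$.

*Case B: Case A fails, and $m_n\ge3$ for some $n>r$.* Let $F$ be smooth, convex and nondecreasing, constant on $[0,2]$, with $F(z)=z$ for $z\ge3$. Then $F\ge2$ and $F(z)-zF'(z)\ge0$. Extend $\phi=F(f_n)$ by a constant outside $\mathcal B_n$, so that $\phi\in\mathcal F$. In $\mathcal B_n$, for every $u$,
$$\mathcal L^u\phi+(c-\lambda)\phi\ \ge\ (c-\lambda)\big(F(f_n)-f_nF'(f_n)\big)\ \ge\ 0,$$
because the second factor vanishes on $\mathcal B_r$ and $c>\lambda$ elsewhere. Outside $\mathcal B_n$, the left side equals $(c-\lambda)\phi>0$. Also $\phi=f_n$ on $\mathcal B_r$.

*Case C: Case A fails, and $m_n<3$ for all $n>r$.* For a selector $v$ for $f_n$, we have $\mathcal L_vf_n\le0$ on $\mathcal B_n\setminus\bar{\mathcal B}_r$. Hence $f_n\ge m_n\wedge1\ge m_n/3$, and therefore $V\ge1/3$.

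If $\lambda>\Lambda_*$, Lemma 3.2(ii) excludes Cases A and B. Together with Lemma 3.2(i), this proves (i).

If $\lambda<\Lambda_*$, Lemma 3.2(i) excludes Case C. In Case B, take $\lambda'=\lambda$. In Case A, take $\lambda'=\lambda_n$, which is at most $\Lambda_*$ by Lemma 3.2(ii) and part (i). Then $\phi_n$ is a compactly supported choice. Applying $F$ to a large multiple of $\phi_n$ gives a choice with positive infimum, by the computation in Case B.

Finally, under Assumption 2.3, Case A must occur when $\lambda<\Lambda_*$. Otherwise the limit $V$ would satisfy $\inf V>0$ by Lemma 3.2(iii), contradicting Lemma 3.2(i). $\square$

## 4. The multiplicative VI algorithm and its global convergence

The VI is the equation
$$\partial_t\overline\Phi=\mathcal G\overline\Phi-\Lambda_*\overline\Phi,\qquad\overline\Phi(0,\cdot)=\Phi_0. \tag{4.1}$$
We always take its canonical solution $\overline\Phi=e^{-\Lambda_*t}J$.

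**Definition 4.1.** Let $\mathcal C_1$ be the set of continuous functions $\ell\colon\mathbb R^d\to[0,1]$ that equal $1$ outside a compact set. The *sensitivity at infinity* of $c$ is
$$\varrho(c)=\inf_{\ell\in\mathcal C_1}\ \liminf_{\varepsilon\downarrow0}\ \frac{\Lambda_*(c+\varepsilon\ell)-\Lambda_*(c-\varepsilon\ell)}{2\varepsilon}.$$
We define $\bar\varrho(c)$ in the same way, with $\limsup$ in place of $\liminf$.

Since $\Lambda_*$ is monotone in the cost and commutes with adding constants, we have $0\le\varrho\le\bar\varrho\le1$.

**Assumption 4.1.** $\varrho(c)<1/2$.

Assumptions 2.2 and 4.1 are in force through Theorem 4.1. Fix $\ell\in\mathcal C_1$ and $q\in(0,1)$ such that
$$\Lambda_*(c+\varepsilon\ell)-\Lambda_*(c-\varepsilon\ell)<q\varepsilon \tag{4.2}$$
for arbitrarily small $\varepsilon>0$. Let $\mathcal E$ be the set of $\varepsilon\in(0,\varepsilon_0]$ satisfying (4.2), where $\varepsilon_0$ will be chosen small. Fix $K=\bar{\mathcal B}_R$, with $R\ge1$, such that $\ell=1$ on $K^c$.

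For small $\varepsilon$, the costs $c\pm\varepsilon\ell$ are near-monotone. For $\varepsilon\in\mathcal E$, Lemma 3.3 and (4.2) therefore give numbers $\delta^\pm\ge0$ and functions $\Psi^\pm_\varepsilon$ such that
$$\begin{aligned}
&\delta^++\delta^-\le q\varepsilon,\qquad\Psi^\pm_\varepsilon(0)=1,\qquad\inf\Psi_\varepsilon^+>0,\qquad\Psi_\varepsilon^-\in\mathcal F,\\
&(\mathcal G-\Lambda_*)\Psi_\varepsilon^+=(\delta^+-\varepsilon\ell)\Psi^+_\varepsilon\quad\text{in }\mathbb R^d,\\
&(\mathcal G-\Lambda_*)\Psi_\varepsilon^-\ge(\varepsilon\ell-\delta^-)\Psi^-_\varepsilon\quad\text{in }\{\Psi_\varepsilon^->0\}.
\end{aligned} \tag{4.3}$$
On $\mathcal B_{1/\varepsilon}$, the function $\Psi_\varepsilon^-$ is positive and the last relation is an equality.

Unless a choice is specified, $\Psi^-_\varepsilon$ may be of either type in Lemma 3.3(ii). Constants $C_r$ may change from line to line, but never depend on $\varepsilon$. By (F2),
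$$\Psi_\varepsilon^\pm\le C_r\ \text{ on }\mathcal B_{r+1}\qquad\text{if }\varepsilon\le1/(r+2). \tag{4.4}$$

For a continuous $\Phi_0\ge0$ with $0<\|\Phi_0\|_{\Psi^+_\varepsilon}<\infty$, define
$$M(t)=\sup_{\mathbb R^d}\frac{\overline\Phi(t,\cdot)}{\Psi_\varepsilon^+},\qquad m(t)=\inf_{\{\Psi^-_\varepsilon>0\}}\frac{\overline\Phi(t,\cdot)}{\Psi_\varepsilon^-},\qquad D_\varepsilon(t)=\log\frac{M(t)}{m(t)}.$$
Since $m(t)\le\overline\Phi(t,0)\le M(t)$, we have $D_\varepsilon(t)\in[0,\infty]$. Lemma 3.1(a) and (b), applied with the empty set, give
$$M(s+t)\le e^{\delta^+t}M(s),\qquad m(s+t)\ge e^{-\delta^-t}m(s). \tag{4.5}$$

These bounds alone allow the gap $D_\varepsilon$ to grow linearly. The key estimate of the paper shows that it shrinks until it is of order $\varepsilon$.

**Lemma 4.1.** *There are positive constants $N$, $T$ and $\varepsilon_0$, independent of $\Phi_0$, such that for all $\varepsilon\in\mathcal E$, all $s$ with $D_\varepsilon(s)<\infty$, and all $t\ge0$,*
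$$D_\varepsilon(s+t)\ \le\ N\varepsilon+\Big(D_\varepsilon(s)-\frac{\varepsilon t}{T}\Big)^+.$$

*Proof.* Put $T=2/(1-q)$. Let $C_0$ be the constant in (4.4) for $r=R$. Let $C_H$ be the constant in (F2) for $R$, $T$ and the operator $\mathcal G-\Lambda_*$. Set
$$N_0=4eC_0C_H(T+1),\qquad N=N_0+2T.$$
Reduce $\varepsilon_0$ so that $\varepsilon_0\le\min\{1/N,\,1/(R+2),\,\Lambda_*/2\}$. We claim that
$$N_0\varepsilon\le D_\varepsilon(s)<\infty\quad\Longrightarrow\quad D_\varepsilon(s+T)\le D_\varepsilon(s)-\varepsilon. \tag{4.6}$$

By homogeneity we may assume that $M(s)=1$. Then $m:=m(s)\le e^{-N_0\varepsilon}$. By (4.5), the functions
$$y^+(t,\cdot)=e^{\delta^+t}\Psi_\varepsilon^+-\overline\Phi(s+t,\cdot),\qquad y^-(t,\cdot)=\overline\Phi(s+t,\cdot)-me^{-\delta^-t}\Psi_\varepsilon^-$$
are nonnegative. In $(0,T+1)\times\mathcal B_{R+1}$, both $e^{\delta^+t}\Psi_\varepsilon^+$ and $me^{-\delta^-t}\Psi_\varepsilon^-$ solve the equation in (4.1) up to an error of at most $eC_0\varepsilon$. So (F2) applies to $y^\pm$ with $\eta=eC_0\varepsilon$. Moreover,
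$$y^+(\tfrac12,0)+y^-(\tfrac12,0)=e^{\delta^+/2}-me^{-\delta^-/2}\ \ge\ 1-e^{-N_0\varepsilon}\ \ge\ \tfrac12N_0\varepsilon.$$
Hence at least one $y\in\{y^+,y^-\}$ satisfies
$$\min_{[1,T]\times K}y\ \ge\ \frac{N_0\varepsilon}{4C_H}-eC_0\varepsilon=eC_0T\varepsilon. \tag{4.7}$$

Suppose that (4.7) holds for $y^+$, and let $Y=e^{\delta^+t-\varepsilon(t-1)}\Psi_\varepsilon^+$. On $[1,T]\times K$ we have $e^{\delta^+t}\Psi^+_\varepsilon-Y\le eC_0T\varepsilon$, so $\overline\Phi(s+t,\cdot)\le Y$ there. At $t=1$ this inequality holds on all of $\mathbb R^d$. Since $\ell=1$ on $K^c$, the function $Y$ solves the equation in (4.1) on $K^c$. Lemma 3.1(a) yields
$$M(s+T)\le e^{\delta^+T-\varepsilon(T-1)}.$$

Suppose that (4.7) holds for $y^-$, and let $Z=me^{-\delta^-t+\varepsilon(t-1)}\Psi_\varepsilon^-$. On $[1,T]\times K$ we have $Z-me^{-\delta^-t}\Psi_\varepsilon^-\le eC_0T\varepsilon$, so $Z\le\overline\Phi(s+t,\cdot)$ there. At $t=1$ this inequality holds on all of $\mathbb R^d$. By (4.3), $Z$ is a subsolution on $K^c$ wherever it is positive. Lemma 3.1(b) yields
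$$m(s+T)\ge me^{-\delta^-T+\varepsilon(T-1)}.$$

In either case, we bound the other quantity by (4.5) and obtain
$$D_\varepsilon(s+T)\le D_\varepsilon(s)+q\varepsilon T-\varepsilon(T-1)=D_\varepsilon(s)-\varepsilon.$$
This proves (4.6).

By (4.5), the gap increases by at most $T\varepsilon$ over a time interval of length at most $T$. With (4.6), induction on $j$ gives
$$D_\varepsilon(s+jT)\le\max\{D_\varepsilon(s)-j\varepsilon,\ (N_0+T)\varepsilon\}.$$
Take $j=\lfloor t/T\rfloor$ and apply (4.5) once more. $\square$

Lemma 4.1 does not presuppose a solution of (2.1). We now use it to construct one.

**Lemma 4.2.** *Equation (2.1) has a solution $\Psi_*$ with $\Psi_*(0)=1$ and $\inf\Psi_*>0$ such that*
$$e^{-N\varepsilon}\Psi^-_\varepsilon\le\Psi_*\le e^{N\varepsilon}\Psi_\varepsilon^+\qquad\forall\varepsilon\in\mathcal E. \tag{4.8}$$
*If $\varepsilon\le1/(r+2)$, then $|\Psi_\varepsilon^\pm-\Psi_*|\le C_r\varepsilon$ on $\mathcal B_r$, and*
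$$D_\varepsilon(t)\le N\varepsilon\quad\Longrightarrow\quad\sup_{\mathcal B_r}\Big|\frac{\overline\Phi(t,\cdot)}{\overline\Phi(t,0)}-\Psi_*\Big|\le C_r\varepsilon. \tag{4.9}$$

*Proof.* Whenever $D_\varepsilon(t)\le N\varepsilon$, we have
$$e^{-N\varepsilon}\Psi^-_\varepsilon\le\frac{\overline\Phi(t,\cdot)}{\overline\Phi(t,0)}\le e^{N\varepsilon}\Psi_\varepsilon^+. \tag{4.10}$$
Take $\Phi_0\equiv1$. Then $D_\varepsilon(0)<\infty$, so (4.10) holds for all large $t$ by Lemma 4.1.

In particular, $y=e^{N\varepsilon}\Psi_\varepsilon^+-e^{-N\varepsilon}\Psi^-_\varepsilon$ is nonnegative, and $y(0)\le3N\varepsilon$. By (4.3) and (4.4), both terms of $y$ solve (2.1) on $\mathcal B_{r+1}$ up to an error of at most $C_r\varepsilon$. So (F2) gives $y\le C_r\varepsilon$ on $\mathcal B_r$.

Since $\mathcal E$ accumulates at $0$, the quotient in (4.10) is locally uniformly Cauchy as $t\to\infty$. Its limit $\Psi_*$ satisfies (4.8), and the remaining estimates follow from (4.8), (4.10) and the bound on $y$. Letting $\varepsilon\to0$ in the equation for $\Psi_\varepsilon^+$, with the interior estimates, shows that $\Psi_*$ solves (2.1). Finally, (4.8) with a choice satisfying $\inf\Psi_\varepsilon^->0$ gives $\inf\Psi_*>0$. $\square$

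**Lemma 4.3.** *Every solution of (2.1) with positive infimum is a multiple of $\Psi_*$. The ground state diffusion is positive recurrent under every selector for $\Psi_*$.*

*Proof.* Choose the lower barriers with $\inf\Psi^-_\varepsilon>0$. Let $V$ be continuous on $\mathbb R^d$, with $\inf V>0$ and $\mathcal GV\le\Lambda_*V$ on $K^c$. We first show that
$$V\ \ge\ \Psi_*\min_K(V/\Psi_*). \tag{4.11}$$

Put $A=\inf V/\Psi_\varepsilon^->0$, and suppose that $A<\min_KV/\Psi_\varepsilon^-$. Then $Ae^{(\varepsilon-\delta^-)t}\Psi_\varepsilon^-\le V$ on $K$ for all small $t\ge0$. By Lemma 3.1(b), the same inequality holds on $\mathbb R^d$. Since $\varepsilon>\delta^-$, this contradicts the definition of $A$. Thus $A=\min_KV/\Psi_\varepsilon^-$, and (4.11) follows as $\varepsilon\to0$.

If $V$ solves (2.1) in $\mathbb R^d$, the two sides of (4.11) are ordered solutions that agree at a point. By (F2) they coincide. This proves the first assertion.

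Let $v$ be a selector for $\Psi_*$. Let $P(x)$ be the probability that $X^*$, started at $x$, hits $K$ before a possible explosion. The function $P$ is continuous, equals $1$ on $K$, and satisfies $\widetilde{\mathcal L}_vP=0$ on $K^c$. By (2.2), we may apply (4.11) to $V=(1+P)\Psi_*$, which gives $P\equiv1$. So $X^*$ is recurrent and does not explode.

Now set $k_\varepsilon=\Psi_\varepsilon^-/\Psi_*$, so that $k_\varepsilon\le e^{N\varepsilon}$. By (2.2) and (4.3), $\widetilde{\mathcal L}_vk_\varepsilon\ge(1-q)\varepsilon k_\varepsilon$ on $K^c$. Let $\tau_r$ be the exit time of $X^*$ from $\mathcal B_r\setminus K$. For $x$ in this annulus and small $\varepsilon\in\mathcal E$, Dynkin's formula and Lemma 4.2 give
$$(1-q)\,\varepsilon\,\Big(\min_{\bar{\mathcal B}_r}k_\varepsilon\Big)\widetilde{\mathbb E}^x[\tau_r]\ \le\ e^{N\varepsilon}-k_\varepsilon(x)\ \le\ C_x\varepsilon,$$
with $C_x$ independent of $r$ and $\varepsilon$. Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $r\to\infty$. The hitting time of $K$ thus has finite mean, which is positive recurrence. $\square$

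We call $\Phi_0$ an *admissible initial condition* if it is continuous, $\|\Phi_0\|_{\Psi_*}<\infty$, and one of the following holds:

- $\inf\Phi_0>0$;
- Assumption 2.3 holds, $\Phi_0\ge0$, and $\Phi_0\not\equiv0$.

The constant $1$ is always admissible.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold. Then (2.1) has a unique solution $\Psi_*$ with $\Psi_*(0)=1$ and $\inf\Psi_*>0$. For every admissible $\Phi_0$ there is $c_0\in[0,\|\Phi_0\|_{\Psi_*}]$ such that, locally uniformly as $t\to\infty$,*
$$\frac{\overline\Phi(t,\cdot)}{\overline\Phi(t,0)}\to\Psi_*\qquad\text{and}\qquad\overline\Phi(t,\cdot)\to c_0\Psi_*.$$

*Proof.* Existence and uniqueness were shown in Lemmas 4.2 and 4.3.

By (4.8), $M(0)<\infty$. If $\inf\Phi_0>0$, then $m(0)>0$. In the other admissible case, choose $\Psi_\varepsilon^-$ with compact support. Then $m(1)>0$, because $\overline\Phi(1,\cdot)$ is continuous and positive. In both cases $D_\varepsilon(1)<\infty$, and Lemma 4.1 shows that
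$$\text{for each }\varepsilon\in\mathcal E,\qquad D_\varepsilon(t)\le N\varepsilon\quad\text{for all large }t. \tag{4.12}$$
The first limit now follows from (4.9).

For the second limit we use the monotone functional of [4, Theorem 3.2]. Let $v$ be a selector for $\Psi_*$, and let $\tilde\mu$ be the invariant probability measure of $X^*$. The function $w=\overline\Phi/\Psi_*$ lies in $[0,\|\Phi_0\|_{\Psi_*}]$ by Lemma 3.1(a), and $\partial_tw\le\widetilde{\mathcal L}_vw$ by (2.2). Hence $w(s+t,x)\le\widetilde{\mathbb E}^x[w(s,X_t^*)]$, so $\int w(t,\cdot)\,d\tilde\mu$ decreases to a limit $c_0$.

By the first limit, $w(t,\cdot)-w(t,0)\to0$ boundedly and locally uniformly. Integrating against $\tilde\mu$ gives $w(t,0)\to c_0$, which completes the proof. $\square$

It remains to relate Assumption 4.1 to (1.1). The following lemma is also used in the examples.

**Lemma 4.4.** *Let $\mathcal G\Psi=\lambda\Psi$ with $\inf\Psi>0$, and let $v$ be a selector for $\Psi$. Suppose that $V\ge0$ satisfies $\widetilde{\mathcal L}_vV\le\kappa_1-\kappa_2V$ with $\kappa_1,\kappa_2>0$. If $\ell\in\mathcal C_1$, $\ell\le\eta V$ and $0<\varepsilon\le\kappa_2/2$, then*
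$$\Lambda_*(c+\varepsilon\ell)\le\lambda+2\varepsilon\eta\kappa_1/\kappa_2.$$

*Proof.* Put $s=2\varepsilon\eta/\kappa_2$ and $w=1+sV$. Then $\varepsilon\ell w\le(\varepsilon\eta+\varepsilon s)V\le s\kappa_2V$, so $\widetilde{\mathcal L}_vw+\varepsilon\ell w\le s\kappa_1w$. Use (2.2) and apply Lemma 3.2(i) to $w\Psi$. $\square$

**Proposition 4.1.** *Let Assumptions 2.1 and 2.3 hold. Suppose that $\mathcal G\Psi=\lambda\Psi$, that $\Psi(0)=1$, and that $\psi=\log\Psi$ is inf-compact and satisfies (1.1). Then $\lambda=\Lambda_*$, $\bar\varrho(c)=0$ and $\Psi=\Psi_*$. The constant in Theorem 4.1 satisfies*
$$c_0\ge e^{-(\Lambda_*+\theta_2)/\theta_1}\inf\Phi_0.$$

*Proof.* By Lemma 3.2(i), $0<\Lambda_*\le\lambda$. Put $k=(\lambda+\theta_2)/\theta_1$, $V=\psi-\min\psi$ and $k_0=k-\min\psi>0$. For $\eta>0$, let $\ell=1\wedge\eta V\in\mathcal C_1$. As observed in [13, Lemma 4.1], condition (1.1) gives
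$$\widetilde{\mathcal L}_vV=\lambda-c_v+\tfrac12|\sigma^{\mathsf T}\nabla\psi|^2\le\theta_1(k_0-V). \tag{4.13}$$
By Lemma 4.4, $\Lambda_*(c+\varepsilon\ell)\le\lambda+2\varepsilon\eta k_0$ for small $\varepsilon$.

For the lower bound we adapt the subsolution of [13, Lemma 4.2]. For $\alpha\in[0,1]$, direct computation and (1.1) give
$$\frac{(\mathcal G-\lambda)\Psi^\alpha}{\Psi^\alpha}\ \ge\ (1-\alpha)\Big(\underline c-\lambda-\frac\alpha2|\sigma^{\mathsf T}\nabla\psi|^2\Big)\ \ge\ (1-\alpha)\theta_1(\psi-k).$$
For $0\le\varepsilon<\theta_1/\eta$, set
$$\alpha(t)=\Big(1-\frac{\varepsilon\eta}{\theta_1}\Big)(1-e^{-\theta_1t}),\qquad Z=\exp\big(\alpha(t)(\psi-k)+(\lambda-\varepsilon\eta k_0)t\big).$$
Since $\alpha'=\theta_1(1-\alpha)-\varepsilon\eta$, we obtain
$$\partial_tZ\le(\mathcal G-\varepsilon\eta V)Z\le(\mathcal G-\varepsilon\ell)Z,\qquad Z(0,\cdot)=1.$$
Also $\psi\le C\langle x\rangle^2$ by (1.1). Lemma 3.1(c) shows that $Z$ lies below the canonical solution with cost $c-\varepsilon\ell$ and initial value $1$. By (3.1),
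$$\Lambda_*(c-\varepsilon\ell)\ge\lambda-\varepsilon\eta k_0.$$

Taking $\varepsilon=0$ gives $\lambda=\Lambda_*$. The two bounds give $\bar\varrho(c)\le\frac32\eta k_0$ for every $\eta>0$. So Theorem 4.1 applies, and $\Psi=\Psi_*$. The comparison with $\varepsilon=0$ also gives $\overline\Phi(t,\cdot)\ge e^{\alpha(t)(\psi-k)}\inf\Phi_0$. Let $t\to\infty$. $\square$

The ground state in [13] is inf-compact. Therefore Theorem 4.1 and Proposition 4.1 together contain [13, Theorem 4.2].

**Remark 4.1.** Allowing $\theta=1$ in Proposition 4.1 matters, because (1.1) cannot hold for an inf-compact $\psi$ when $\theta<1$, which is the range assumed in [13]. Indeed, (1.1) gives $|\nabla\psi|\le C\langle x\rangle^\theta$, so the drift of $X^*$ is $O(\langle x\rangle^\theta)$. Take $t=2\theta_1^{-1}\log|x|$. If $\theta<1$, then $|X_t^*|\ge|x|/2$ with probability tending to one as $|x|\to\infty$, so $\widetilde{\mathbb E}^x[V(X_t^*)]\to\infty$. But (4.13) bounds this expectation by $k_0+|x|^{-2}V(x)$, which stays bounded. The linear-quadratic example in [13] has $\theta=1$, and Proposition 4.1 covers it once a constant is added to the cost.

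## 5. The multiplicative RVI algorithm

The RVI replaces the unknown $\Lambda_*$ in (4.1) by the current value at the origin:
$$\partial_t\Phi(t,x)=\mathcal G\Phi(t,x)-\Phi(t,0)\Phi(t,x),\qquad\Phi(0,\cdot)=\Phi_0. \tag{5.1}$$
The solution corresponding to the canonical solution $J$ is
$$\Phi(t,x)=\frac{J(t,x)}{1+\int_0^tJ(s,0)\,ds}. \tag{5.2}$$
The argument in [4, 13] that passes from the VI to the RVI needs $c_0>0$. We use the gap estimate instead.

**Theorem 5.1.** *Let Assumptions 2.1, 2.2 and 4.1 hold.*

(i) *For every admissible $\Phi_0$, we have $\Phi(t,\cdot)\to\Lambda_*\Psi_*$ locally uniformly as $t\to\infty$.*

(ii) *Suppose that $\bar\varrho(c)<1/2$, and that $\Phi_0$ is continuous with $\kappa^{-1}\Psi_*\le\Phi_0\le\kappa\Psi_*$ for some $\kappa\ge1$. Then $\sup_{\mathcal B_r}|\Phi(t,\cdot)-\Lambda_*\Psi_*|=O(1/t)$ for every $r$.*

*Proof.* Write $f(t)=J(t,0)$. Suppose that $\varepsilon\in\mathcal E$ and that $D_\varepsilon\le N\varepsilon$ on $[t_0,\infty)$. Since $m\le\overline\Phi(\cdot,0)\le M$, the bounds (4.5) give
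$$\Big|\log\frac{f(t-s)}{f(t)}+\Lambda_*s\Big|\le\varepsilon(N+s),\qquad0\le s\le t-t_0.$$
By (5.2),
$$\frac1{\Phi(t,0)}=\frac{f(t_0)}{f(t)}\,\frac1{\Phi(t_0,0)}+\int_0^{t-t_0}\frac{f(t-s)}{f(t)}\,ds.$$
Recall that $\varepsilon\le\Lambda_*/2$ and $N\varepsilon\le1$. The last two displays therefore imply
$$\Big|\frac1{\Phi(t,0)}-\frac1{\Lambda_*}\Big|\le C\varepsilon+C\Big(1+\frac1{\Phi(t_0,0)}\Big)e^{-\Lambda_*(t-t_0)/2}, \tag{5.3}$$
where $C$ depends only on $N$ and $\Lambda_*$.

(i) By (4.12), a suitable $t_0$ exists for each $\varepsilon\in\mathcal E$. Letting $t\to\infty$ and then $\varepsilon\to0$ in (5.3) gives $\Phi(t,0)\to\Lambda_*$. Since $\Phi(t,\cdot)/\Phi(t,0)=\overline\Phi(t,\cdot)/\overline\Phi(t,0)$, the claim follows from Theorem 4.1.

(ii) Here $\ell$, $q$ and $\varepsilon_0$ can be chosen so that $\mathcal E=(0,\varepsilon_0]$. By (4.8), $D_\varepsilon(0)\le2(1+\log\kappa)$. For large $t$, take
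$$t_0=t/2,\qquad\varepsilon=4T(1+\log\kappa)/t.$$
Then $D_\varepsilon\le N\varepsilon$ on $[t_0,\infty)$ by Lemma 4.1.

We have $\overline\Phi(s,0)\le\kappa$ for all $s$. By (4.5) and (4.8), we also have $\overline\Phi(t_0,0)\ge\kappa^{-1}e^{-1-\varepsilon t_0}$. Since $\varepsilon t_0$ does not depend on $t$, formula (5.2) shows that $1/\Phi(t_0,0)$ stays bounded. The claim follows from (5.3) and (4.9). $\square$

**Remark 5.1.** Some upper bound on $\Phi_0$ is necessary. Under Assumption 2.3, Lemma 3.3(i) gives a solution of $\mathcal GV=\lambda V$ with $\inf V>0$ for every $\lambda>\Lambda_*$. By Lemmas 3.1 and 3.2(iii), $\lambda V/V(0)$ is a rest point of the RVI.

We now restore the risk parameter. Put $\Lambda(\gamma)=\Lambda_*(\gamma c)$ and $\bar\gamma=\sup\{\gamma\ge0:\Lambda(\gamma)<\infty\}$. The next theorem is our main result. It involves no stability hypothesis and no hypothesis on the ground state.

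**Theorem 5.2.** *Let Assumption 2.1 hold, and let $c$ be inf-compact.*

(i) *If $\gamma\in(0,\bar\gamma)$ and*
$$\liminf_{h\downarrow0}\frac{\Lambda(\gamma+h)-\Lambda(\gamma-h)}{2h}<\infty,$$
*then $\varrho(\gamma c)=0$. The conclusions of Theorems 4.1 and 5.1(i) then hold for the cost $\gamma c$.*

(ii) *For Lebesgue-almost every $\gamma\in(0,\bar\gamma)$, we have $\bar\varrho(\gamma c)=0$. All the conclusions of Theorems 4.1 and 5.1 then hold for the cost $\gamma c$.*

*Proof.* For $\gamma\in(0,\bar\gamma)$, the cost $\gamma c$ satisfies Assumptions 2.1 and 2.2. Given $\eta>0$, let $\ell=1\wedge\eta\underline c$. By inf-compactness, $\ell\in\mathcal C_1$. Since $\ell\le\eta c$,
$$\frac{\Lambda_*(\gamma c+\varepsilon\ell)-\Lambda_*(\gamma c-\varepsilon\ell)}{2\varepsilon}\ \le\ \eta\,\frac{\Lambda(\gamma+\varepsilon\eta)-\Lambda(\gamma-\varepsilon\eta)}{2\varepsilon\eta}.$$
Taking the lower limit as $\varepsilon\downarrow0$ and then letting $\eta\downarrow0$ proves (i).

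The same inequality gives $\bar\varrho(\gamma c)=0$ wherever $\Lambda$ has a finite derivative. Since $\Lambda$ is finite and nondecreasing on $(0,\bar\gamma)$, this is the case almost everywhere, by Lebesgue's theorem. $\square$

## 6. Two examples

In both examples, $d=1$, $\sigma=1$, $\mathbb U=[0,1]$, $\psi(x)=\langle x\rangle^{3/2}-1$ and $\Psi=e^\psi$. Given functions $\tilde b(x,u)$ and $g(x,u)$ with $\min_ug=0$, set
$$b=\tilde b-\psi',\qquad c=\lambda+g+\tfrac12(\psi')^2-\tfrac12\psi''-\tilde b\,\psi'.$$
A direct computation gives
$$(\mathcal G-\lambda)(w\Psi)=\Psi\min_{u}\big[\tfrac12w''+\tilde b\,w'+gw\big]. \tag{6.1}$$
In particular, $\mathcal G\Psi=\lambda\Psi$ and $\Lambda_*\le\lambda$.

We take the constant $\lambda$ large enough that $c\ge1$. In both examples, $c$ is of order $|x|$ at infinity, $|b|\le C\langle x\rangle^{1/2}$, and $xb\le0$ for large $|x|$. So Assumptions 2.1–2.3 hold with $\theta=1/2$.

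**Example 6.1** (the threshold is sharp). Let $g=0$ and
$$\tilde b(x,u)=\frac{x}{1+x^2}-u\psi'(x).$$
On $|x|<r$, put $z=1-x^2/r^2$ and $w=z^2$. Since $\psi'w'\le0$,
$$\tfrac12w''+\tilde b\,w'\ \ge\ r^{-2}(4-10z)\ \ge\ -7r^{-2}w\qquad\forall u.$$
Lemma 3.2(ii), with $r\to\infty$, gives $\Lambda_*=\lambda$.

For the selector $v\equiv1$, we have $\widetilde{\mathcal L}_v\Psi=(-\frac12(\psi')^2+O(1))\Psi\le\kappa_1-\Psi$ for some $\kappa_1$. Apply Lemma 4.4 with $\ell=1\wedge\eta\Psi$, and use the trivial bound $\Lambda_*(c-\varepsilon\ell)\ge\lambda-\varepsilon$. Letting $\eta\to0$ gives $\bar\varrho(c)\le1/2$.

Now let
$$h(x)=\int_{-\infty}^x\frac{e^{2\psi(y^+)}}{1+y^2}\,dy.$$
Then $h'>0$ and $\frac12h''+(\min_u\tilde b)\,h'=0$. By (6.1), each $V_s=(s+h)\Psi$ with $s>0$ solves (2.1) and has positive infimum. These solutions are pairwise nonproportional, and each lies between two positive multiples of any other.

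By Lemma 3.1(a) and (c), each $\lambda V_s/V_s(0)$ is a rest point of the RVI. So the conclusions of Theorems 4.1 and 5.1 fail, and consequently $\varrho(c)=1/2$.

Finally, for $u=1$,
$$(\mathcal L^u+\gamma c)\Psi^2=\big((\tfrac32\gamma-2)(\psi')^2+O(1)\big)\Psi^2.$$
Hence $\bar\gamma\ge4/3$ by Lemma 3.2(i), and $\gamma=1$ is an exceptional parameter in the interior of $(0,\bar\gamma)$.

**Example 6.2** (the RVI converges while the VI vanishes). Let $r_1=2$ and $r_{k+1}=2R_k+1$, where the numbers $R_k>r_k$ are chosen below. Put
$$\chi(x)=\Big(1-\operatorname{dist}\big(x,\textstyle\bigcup_k[r_k,R_k]\big)\Big)^+,\qquad\tilde b=-\tanh x+2u\chi,\qquad g=\tfrac14u\chi.$$
The control $v\equiv0$ is a selector for $\Psi$, and $\widetilde{\mathcal L}_0w=\frac12w''-(\tanh x)w'$.

*Step 1: Assumption 4.1 holds for every choice of the $R_k$.* The function $V=\cosh x$ satisfies $\widetilde{\mathcal L}_0V\le1-V/2$. Let $\ell=\min\{1,\eta V,\frac32\tanh^2x\}$ and $0<\varepsilon\le1/17$. Lemma 4.4 gives $\Lambda_*(c+\varepsilon\ell)\le\lambda+4\varepsilon\eta$.

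For a lower bound, let $\delta=V(2R_k)^{-1-\varepsilon}$ and $w=V^{-\varepsilon}-\delta V$. This function is positive exactly when $|x|<2R_k$. We have $\widetilde{\mathcal L}_0V^{-\varepsilon}\ge\varepsilon(\frac32\tanh^2x-\frac12)V^{-\varepsilon}$. For large $k$, it follows that on $\{w>0\}$,
$$\widetilde{\mathcal L}_0w\ \ge\ \varepsilon(\ell-\tfrac12)w+\delta(\tfrac14V-1)\ \ge\ \varepsilon(\ell-\tfrac34)w.$$
The last step uses $\delta\le\varepsilon w/4$ on $\{V\le4\}$.

If $w(x)>0$ and $\chi(x)>0$, then $0<x<R_k+1$. For large $k$, we have $\delta V\le\varepsilon V^{-\varepsilon}$ at such points, so $|w'|\le2\varepsilon V^{-\varepsilon}\le w/8$. The remaining term $u\chi\,(2w'+w/4)$ in (6.1) is therefore nonnegative.

Lemma 3.2(ii), applied to $w^+\Psi$, gives $\Lambda_*(c-\varepsilon\ell)\ge\lambda-\frac34\varepsilon$. Hence $\Lambda_*=\lambda$, $\bar\varrho(c)\le3/8$, and $\Psi_*=\Psi$.

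*Step 2: the $R_k$ can be chosen so that $c_0=0$ for $\Phi_0\equiv1$.* By (6.1), $\omega=e^{-\lambda t}J/\Psi$ is the canonical solution for the drift $\tilde b$, the cost $g$ and the initial value $1/\Psi$. Suppose that $R_1,\dots,R_{k-1}$ have been chosen, and let $\omega_k$ be the corresponding solution for the model with $R_k=\infty$.

We have $\omega_k\le1$. On $(r_k,\infty)$, the function $e^{-x}$ is a supersolution, as one sees by taking $u=1$. Lemma 3.1(a), with $K=(-\infty,r_k]$, gives $\omega_k\le C_ke^{-x}$ for some constant $C_k$.

The diffusion generated by $\widetilde{\mathcal L}_0$ is ergodic, with invariant law $\mu(dx)=\frac12\cosh^{-2}x\,dx$. Since $\partial_t\omega_k\le\widetilde{\mathcal L}_0\omega_k$, the integral $\int\omega_k(t,\cdot)\,d\mu$ decreases to some $\beta\ge0$, and $\limsup_{t\to\infty}\omega_k(t,x)\le\beta$ for every $x$. Fatou's lemma gives $\beta\le\int(\beta\wedge C_ke^{-x})\,\mu(dx)$, which forces $\beta=0$. Choose $t_k\ge k$ with $\omega_k(t_k,0)<1/k$.

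The final model agrees with the $k$th model on $(-\infty,R_k]$. In both models, $\tilde b\le3$ and $0\le g\le1/4$. So (3.1) gives
$$|\omega(t_k,0)-\omega_k(t_k,0)|\le e^{t_k/4}\,\mathbb P\Big(3t_k+\max_{t\le t_k}W_t\ge R_k\Big).$$
Choose $R_k$ so that the right side is less than $1/k$. Then $\omega(t_k,0)\to0$, and therefore $c_0=0$.

In this example the VI tends to zero, while the RVI converges to $\Lambda_*\Psi_*$ by Theorem 5.1. Moreover, (5.2) gives
$$\int_0^t\big(\Phi(s,0)-\Lambda_*\big)\,ds=\log\frac{\overline\Phi(t,0)}{\Phi(t,0)}\ \longrightarrow\ -\infty.$$
The error of the RVI is thus not integrable in time. In particular, no exponential rate holds in the generality of Theorem 5.1(i).

## 7. Conclusion and Future Directions

For nondegenerate diffusions with inf-compact cost, the multiplicative RVI converges from all admissible initial conditions at almost every risk parameter with finite optimal value. For a fixed near-monotone cost, the condition $\varrho(c)<1/2$ is sufficient. It follows from the hypotheses of [13], and it cannot be weakened to $\varrho(c)\le1/2$.

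We have not characterized when the limit of the VI is positive, and our rate covers only initial conditions comparable to $\Psi_*$. We also do not know whether the exceptional set of risk parameters can be uncountable. Finally, given the barriers, the proof of Lemma 4.1 uses only homogeneity, comparison and the Harnack inequality. It may therefore extend to controlled diffusion matrices and to zero-sum games.
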